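# Tight Sample Complexity of Data-driven Multiple Hyper-parameter Tuning with Approximate Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Training problems are solved only up to a tolerance, yet the known guarantees for data-driven hyperparameter tuning are the same at every tolerance and grow with the model dimension $d$. We determine how much a tolerance can help. For the weighted fused lasso with $p$ tuned weights, truncated squared validation loss, and a tolerance drawn from a window of width $w\ge0$, the minimax excess risk from $N$ instances has order
$$\min\Big\{1,\sqrt{p\min\{d,\log(2/w)\}/N}\Big\}.$$
Thus no fixed tolerance helps in the worst case, and the $O(d^2)$ bound of Le, Nguyen and Nguyen is optimal. At most tolerances, however, the dependence on $d$ disappears. Grid search attains the dimension-free rate for all objectives that are Lipschitz in the hyperparameters, whatever the model. Empirical risk minimization also attains it for one hyperparameter. With two or more, there is a single distribution on which empirical risk minimization needs $\Omega(pd)$ instances at every tolerance.

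## 1 Introduction

Regularization weights are usually chosen by training a model at several candidate values and comparing validation losses. Data-driven algorithm design (Gupta & Roughgarden, 2017) asks how many problem instances are needed before such a choice generalizes to new instances. In practice the training solver stops at a tolerance $\epsilon$. Le, Nguyen and Nguyen (2026), henceforth LNN, model this by the loss
$$\ell^\epsilon_\alpha(x)=\inf_{\theta\in\mathcal S_\epsilon(x,\alpha)}g(x,\alpha,\theta),\qquad \mathcal S_\epsilon(x,\alpha)=\Big\{\theta: f(x,\alpha,\theta)\le\min_{\theta'}f(x,\alpha,\theta')+\epsilon\Big\}.\tag{1}$$
Here $x$ is an instance, $\alpha\in\mathbb R^p$ is the hyperparameter, and $\theta\in\mathbb R^d$ is the model. The functions $f$ and $g$ are the training and validation objectives.

For piecewise polynomial objectives, Proposition 6.2 of LNN gives the same pseudo-dimension bound at every $\epsilon>0$ as at $\epsilon=0$. Their Theorem 8.2 gives $O(d^2)$ for the exactly solved weighted fused lasso. Their lower bound concerns an exactly solved, purpose-built training loss.

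This leaves three questions. First, is $d^2$ necessary for the fused lasso? Second, their lower bound reads many digits of each hyperparameter, which an inexact solver should not be able to see. Does a tolerance remove the dependence on $d$? Third, if it does, can empirical risk minimization (ERM) take advantage of it?

**Contributions.**

- Theorem 4.1 shows that grid search has excess risk $O(\sqrt{p\log(3L/w)/N})$ at all tolerances outside a set of measure $w$. Here $L$ is a Lipschitz constant in $\alpha$. No structure in $\theta$ is needed, and the benchmark is the best hyperparameter at the same tolerance.
- Theorem 5.1 gives the minimax rate for the weighted fused lasso, up to universal constants in $p,d,w$ and $N$. Both Theorem 4.1 and LNN's Theorem 8.2 are therefore optimal.
- Theorems 6.1 and 6.2 separate one hyperparameter from two. ERM attains the dimension-free rate when $p=1$. When $p\ge2$, it can overfit at all tolerances simultaneously.

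For LNN's choice $p=d-1$, the number of instances needed for a small constant excess risk is as follows.

| Tolerance | Best learner | ERM |
|---|---|---|
| Any fixed $\epsilon\in[0,1]$ | $\Theta(d^2)$ | $\Theta(d^2)$ |
| Uniform on a window of width $w$ | $\Theta(d\min\{d,\log(2/w)\})$ | $\Theta(d^2)$ |

**Technical challenges.** Uniform convergence can be slow at every tolerance, so it cannot give the upper bound. A union bound over a grid loses a logarithmic factor in $N$. We instead show that nearby *near-optimal* hyperparameters have close losses, with a modulus given by the maximal function of the optimal risk. We then chain over those hyperparameters only. The lower bounds need a convex training problem that reads $k$ bits of a weight and withstands an optimization error of $2^{-O(k)}$.

**Notations.** We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Logarithms are natural, and $\log(2/0)=\infty$. The *gap* of a point is its objective value minus the minimum.

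### 1.1 Related Works

**Guarantees for data-driven tuning.** Nguyen and Nguyen (2026) sharpen the general upper bounds of LNN and add lower bounds for the training-loss setting. Balcan, Nguyen and Sharma (2023) prove a pseudo-dimension of $\Theta(d)$ for the exactly solved elastic net. Better bounds are known under distributional assumptions, such as dispersion (Balcan, Dick & Vitercik, 2018) or i.i.d. sub-Gaussian rows (Balcan, Goyal & Sharma, 2025). We allow every distribution, and one tolerance is shared by all instances.

**Regularization paths.** Exact lasso paths can be exponentially long (Mairal & Yu, 2012), while approximate paths are short (Mairal & Yu, 2012; Giesen et al., 2012; Ndiaye et al., 2019). Our Lemma 5.4 is in the spirit of the Mairal–Yu example and of bit extraction (Bartlett et al., 2019). Sharma (2026) gives a version of that example with scales $k^{-O(k)}$, and reads its signs through the optimality conditions, as we do.

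**Tolerance and failures of ERM.** In robust classification, Ashtiani et al. (2023) compare a learner with a benchmark at a different perturbation radius. Bhattacharjee et al. (2023) randomize the radius and use monotonicity of the optimal risk, an idea we borrow. Learnable problems on which ERM fails are known in stochastic convex optimization (Shalev-Shwartz et al., 2010; Feldman, 2016). From that work we take the device of steering ERM with a small auxiliary loss.

## 2 Preliminaries

The pseudo-dimension $\operatorname{Pdim}(\mathcal H)$ is the largest $n$ for which there are instances $x_i$ and thresholds $t_i$ such that $(\mathbb I[h(x_i)\ge t_i])_{i\le n}$ takes all $2^n$ values as $h$ ranges over $\mathcal H$. For an i.i.d. sample of size $N$, let $Z(h)$ be the expectation of $h$ minus its empirical mean. We make the usual measurability assumptions.

**Lemma 2.1** (van der Vaart, 1998, Lemma 19.33; van der Vaart & Wellner, 1996, Sections 2.6 and 2.14). *Let $\mathcal H$ be a class of functions with values in $[-1,1]$.*

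*(a) If $\mathcal H$ is finite and $\mathbb E|h|\le v$ for all $h\in\mathcal H$, then*
$$\mathbb E\max_h|Z(h)|\le C\sqrt{v\log(2|\mathcal H|)/N}+C\log(2|\mathcal H|)/N.$$

*(b) If $\mathcal P(u)$ is the $u$-packing number of $\mathcal H$ in the empirical $L^2$ norm, then*
$$\mathbb E\sup_h|Z(h)|\le CN^{-1/2}\,\mathbb E\int_0^1\sqrt{\log(2\mathcal P(u))}\,du.$$
*In particular, the left side is at most $C\sqrt{(1+\operatorname{Pdim}\mathcal H)/N}$.*

The next result is the one-block case of a theorem based on the block elimination of Basu, Pollack and Roy (2006, Chapter 14).

**Theorem 2.2** (Nguyen & Nguyen, 2026, Section 4). *Let $\{h_\alpha\}$ be indexed by a box in $\mathbb R^p$. Suppose that for all $x,t$, the condition $h_\alpha(x)<t$ on $\alpha$ is expressed by an existential formula with $n$ quantified real variables and $s$ polynomials of degree at most $\Delta$. Then the pseudo-dimension is $O(pn\log(2s\Delta))$.*

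## 3 Problem Settings

We normalize the hyperparameter space to $\mathcal A=[1,2]^p$ and the range of $g$ to $[0,1]$. The model space is any set on which the training minima are attained. For a distribution $\mathcal D$ over instances, define
$$R(\alpha,\epsilon)=\mathbb E_{x\sim\mathcal D}\,\ell^\epsilon_\alpha(x),\qquad R^*(\epsilon)=\inf_{\alpha\in\mathcal A}R(\alpha,\epsilon),\qquad \mathcal E(\alpha,\epsilon)=R(\alpha,\epsilon)-R^*(\epsilon).$$

**Objectives.** A learner receives $\epsilon$ and a sample $S\sim\mathcal D^N$, and returns $\hat\alpha\in\mathcal A$, possibly at random. ERM minimizes the empirical mean of $\ell^\epsilon_\alpha$ over all of $\mathcal A$. A *window* is an interval $W=[a,a+w]\subseteq[0,1]$. We study
$$\mathfrak R_N(W)=\inf_{\hat\alpha}\ \sup_{\mathcal D}\ \mathbb E_{\epsilon\sim\mathrm{Unif}(W)}\,\mathbb E_S\,\mathcal E(\hat\alpha,\epsilon).$$
For $w=0$ this is the usual minimax excess risk at a fixed tolerance. For $w>0$, the distribution can depend on the window but not on the position of $\epsilon$ within it.

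**Assumption 3.1** (Structural assumption). For some $L\ge1$ and all $x,\theta$, the functions $f(x,\cdot,\theta)$ and $g(x,\cdot,\theta)$ are $L$-Lipschitz on $\mathcal A$ in the $\ell_\infty$ norm.

**Remark 3.2.** Bounded polynomials in $\alpha$ satisfy this automatically. If the degree is $\Delta$ and the bound is $H$, Markov's polynomial inequality on a segment gives $|\langle\nabla f(\alpha),\alpha'-\alpha\rangle|\le2H\Delta^2$ for all $\alpha,\alpha'\in\mathcal A$. Every vector of $\ell_\infty$ norm one is a difference of two points of $\mathcal A$, so $f$ is $4H\Delta^2$-Lipschitz.

## 4 A General Dimension-free Guarantee via Grid Search

Put $\operatorname{dist}(\alpha,\alpha')=2L\|\alpha-\alpha'\|_\infty$. For $0<\rho\le1$, the box $\mathcal A$ splits into $\lceil2L/\rho\rceil^p\le(3L/\rho)^p$ equal cubes of diameter at most $\rho$ in this metric. *Grid search at mesh $\rho$* minimizes the empirical risk over their centers.

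**Theorem 4.1** (Grid search). *Under Assumption 3.1, let $0<w\le1$ and $\kappa=\min\{1,\sqrt{p\log(3L/w)/N}\}$. Let $\hat\alpha$ be the output of grid search at mesh $w\kappa^2$. For every distribution $\mathcal D$:*

*(a) $\mathbb E_S\,\mathcal E(\hat\alpha,\epsilon)\le C\kappa$ for all $\epsilon\ge0$ outside a set of Lebesgue measure at most $w$.*

*(b) $\mathbb E_\epsilon\mathbb E_S\,\mathcal E(\hat\alpha,\epsilon)\le C\kappa$ when $\epsilon$ is uniform on any window of width $w$.*

Set $\ell^\epsilon_\alpha=1$ for $\epsilon<0$. Then $\ell^\epsilon_\alpha(x)$ and $R^*(\epsilon)$ are nonincreasing functions of $\epsilon\in\mathbb R$ with values in $[0,1]$. Define the maximal function
$$M(\epsilon)=1+\sup_{\rho>0}\frac{R^*(\epsilon-\rho)-R^*(\epsilon+\rho)}{\rho}.$$

**Lemma 4.2.** *Under Assumption 3.1:*

*(i) If $\operatorname{dist}(\alpha,\alpha')\le\rho$, then $\ell^{\epsilon+\rho}_{\alpha'}\le\ell^\epsilon_\alpha+\rho$ for all $\epsilon\in\mathbb R$.*

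*(ii) For $t>0$, the set $\{M>1+t\}$ has measure at most $6/t$.*

*(iii) Whenever $M(\epsilon)$ is finite,*
$$\mathbb E_x|\ell^\epsilon_\alpha-\ell^\epsilon_{\alpha'}|\le\mathcal E(\alpha,\epsilon)+\mathcal E(\alpha',\epsilon)+2M(\epsilon)\operatorname{dist}(\alpha,\alpha').$$

*Proof.* (i) This is trivial for $\epsilon<0$. Otherwise, moving from $\alpha$ to $\alpha'$ changes each of $f$, $\min_\theta f$ and $g$ by at most $\rho/2$. Hence $\mathcal S_\epsilon(x,\alpha)\subseteq\mathcal S_{\epsilon+\rho}(x,\alpha')$, and the inequality follows.

(ii) We use the Hardy–Littlewood argument. Each point of the set is the center of an open interval, of some radius $\rho$, across which $R^*$ drops by more than $t\rho$. By Vitali's lemma, any compact subset is covered by the threefold enlargements of finitely many disjoint such intervals. Their drops sum to at most $1$, so their radii sum to at most $1/t$.

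(iii) Let $\rho=\operatorname{dist}(\alpha,\alpha')$. By (i), both losses are at least $\ell^{\epsilon+\rho}_\alpha-\rho$. The mean of this function is at least $R^*(\epsilon+\rho)-\rho\ge R^*(\epsilon)-M(\epsilon)\rho$. Now take expectations in $|s-s'|=s+s'-2\min\{s,s'\}$. ∎

*Proof sketch of Theorem 4.1.* By (ii), $M$ is moderate at most tolerances. At those tolerances, (i) and a union bound show that $\hat\alpha$ is roughly optimal. Part (iii) then allows chaining over the roughly optimal grid points. Appendix A gives the full proof.

**Remark 4.3.** The proof uses only the range of the losses, their monotonicity and (i). Reversing the sign of $\epsilon$ therefore gives the same theorem for the pessimistic loss, with $\sup$ in place of $\inf$ in (1) and value $0$ at negative tolerances.

## 5 Data-driven Weighted Fused Lasso with Approximate Training

Let $d\ge4$ and $1\le p\le d-1$. The problem $\mathrm{FL}(p,d)$ has instances $x=(A,b,A',b')$, where $A$ has full column rank and $\|b\|_2\le4$. Its objectives, for $\theta\in\mathbb R^d$, are
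$$f=\tfrac12\|A\theta-b\|_2^2+\sum_{i=1}^{d-1}\alpha_i|\theta_{i+1}-\theta_i|,\qquad g=\min\big\{1,\tfrac12\|A'\theta-b'\|_2^2\big\}.$$
The first $p$ weights are tuned and the others equal $1$. The bound on $b$ fixes the units of $\epsilon$, and the truncation makes the loss bounded.

We work in the coordinates $z_i=\theta_{i+1}-\theta_i$ for $i<d$ and $z_d=\theta_1$. This change of variables is invertible, so it preserves the class of instances. The penalty becomes $\sum_{i<d}\alpha_i|z_i|$, and $z_d$ is unpenalized. The set-valued map $\alpha\mapsto\mathcal S_\epsilon(x,\alpha)$ has compact graph, so the loss is lower semicontinuous in $\alpha$ and empirical minimizers exist.

**Theorem 5.1** (Minimax rate). *For $\mathrm{FL}(p,d)$, every $N\ge1$, and every window $W$ of width $w\ge0$,*
$$\mathfrak R_N(W)\asymp r_N:=\min\Big\{1,\sqrt{p\min\{d,\log(2/w)\}/N}\Big\}.$$

### 5.1 Upper bound

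Taking $z=0$ shows that $\min f\le8$. Replacing $f$ by $\min\{f,10\}$ therefore leaves $\mathcal S_\epsilon$ unchanged for $\epsilon\le1$. Since $f\le10$ implies $\sum_{i<d}|z_i|\le10$, the new objective satisfies Assumption 3.1 with $L=10$. For $w>0$, Theorem 4.1(b) gives $\mathfrak R_N(W)\le C\sqrt{p\log(2/w)/N}$.

The other upper bound, $C\sqrt{pd/N}$, is attained by ERM. It follows from Lemma 2.1(b) and the next proposition.

**Proposition 5.2.** *For every $\epsilon\ge0$, the class $\mathcal L_\epsilon=\{\ell^\epsilon_\alpha:\alpha\in\mathcal A\}$ of $\mathrm{FL}(p,d)$ has pseudo-dimension $O(pd)$.*

*Proof.* Thresholds $t>1$ are trivial. For $t\le1$, we have $\ell^\epsilon_\alpha(x)<t$ exactly when there are $z,z^*$ such that $z^*$ minimizes $f$, $f(z)\le f(z^*)+\epsilon$, and $\frac12\|A'z-b'\|^2<t$.

Represent $|z_i|$ and $|z_i^*|$ as $r_i^2$ and $(r_i^*)^2$, subject to $r_i^4=z_i^2$ and $(r_i^*)^4=(z_i^*)^2$. Write $y=A^\top(b-Az^*)$. Then $z^*$ is optimal if and only if there are $\xi_i$ with
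$$y_d=0,\qquad y_i^2+\xi_i^2=\alpha_i^2,\qquad y_iz_i^*=\alpha_i(r_i^*)^2\qquad(i<d).$$
Merge all the equations into one sum of squares. The resulting existential formula has fewer than $5d$ variables and three polynomials of degree at most $8$. Theorem 2.2 applies. ∎

### 5.2 Lower bound

The following result completes the proof of Theorem 5.1.

**Theorem 5.3** (Lower bound). *For every window $W$ and every learner for $\mathrm{FL}(p,d)$, there is a distribution $\mathcal D$ such that*
$$\Pr_{\epsilon\sim\mathrm{Unif}(W)}\big[\mathbb E_S\,\mathcal E(\hat\alpha,\epsilon)\ge c\,r_N\big]\ge c.$$
*Moreover, $\operatorname{Pdim}(\mathcal L_\epsilon)\ge\lceil p/2\rceil\lfloor(d-1)/2\rfloor$ for every $\epsilon\in[0,1]$, with or without truncation of $g$.*

At $p=d-1$ and $\epsilon=0$, the pseudo-dimension is thus at least $\lfloor(d-1)^2/4\rfloor$, which matches LNN's Theorem 8.2.

The main tool is a weighted lasso that decodes $k$ bits from one of its weights. For $|\tau|\le\frac12$ and $s\in\{\pm1\}^k$, write
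$$\omega(\tau)=(\tfrac32-\tau,1,\dots,1)\in[1,2]^{k+1},\qquad \tau_s=\sum_{i=1}^k4^{-i}s_i,\qquad \Gamma_k=8\cdot36^{2k}.$$

**Lemma 5.4** (Stable decoder). *For every $k\ge1$ there are an invertible matrix $A_\circ$ of order $k+1$ and a vector $b_\circ$ with $\|b_\circ\|\le2$ that have the following properties. Let*
$$F_\omega(z)=\tfrac12\|A_\circ z-b_\circ\|^2+\sum_{i=0}^k\omega_i|z_i|,\qquad y(z)=A_\circ^\top(b_\circ-A_\circ z),$$
*and let $y^*(\omega)$ be the value of $y$ at the minimizer of $F_\omega$.*

*(a) The map $y^*$ is continuous on $[1,2]^{k+1}$, and $|y_i(z)-y_i^*(\omega)|^2\le\Gamma_k\,(F_\omega(z)-\min F_\omega)$ for all $z,\omega,i$.*

*(b) For all $s\in\{\pm1\}^k$ and $i\in[k]$, we have $y_i^*(\omega(\tau_s))=s_i$.*

*(c) If $\tau\in[\tau_s,\frac12]$ and $y_i^*(\omega(\tau))=-1$ whenever $s_i=-1$, then $y_i^*(\omega(\tau))=s_i$ for all $i\in[k]$.*

Appendix B gives the explicit construction. Whenever $m+k\le d-1$ and $j\in[m]$, we write
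$$z^{(j)}=(z_j,z_{d-k},\dots,z_{d-1}),\qquad \alpha^{(j)}=(\alpha_j,\alpha_{d-k},\dots,\alpha_{d-1}).$$
Different instances will use the same $k$ coordinates to decode different weights $\alpha_j$.

*Proof of Theorem 5.3.* Let $W=[a,a+w]$, $m=\lceil p/2\rceil$ and $w_k=1/(8\Gamma_k)$. If $w>w_1$, pass to a subwindow of width $w_1$, which changes only the constants. Let $k$ be the largest integer with $k\le\lfloor(d-1)/2\rfloor$ and $w\le w_k$. Then $m+k\le d-1$ and $k\ge c\min\{d,\log(2/w)\}$.

*The instances.* For $j\in[m]$, $i\in[k]$ and $\sigma=\pm1$, define an instance $x_{j,i,\sigma}$ as follows. Its least-squares term is $\frac12\|A_\circ z^{(j)}-b_\circ\|^2$, plus $\frac12z_l^2$ for every other coordinate $l$. With $K=2/w_k$, its validation objective is
$$g=\min\Big\{1,\ K^2\big(y_i(z^{(j)})-\sigma\big)^2+K^2\big(z_d-\sqrt{2a}\big)^2\Big\}.$$
This is an instance of $\mathrm{FL}(p,d)$ with two validation rows. The second row forces any model with $g<1$ to spend almost all of its tolerance on $z_d$.

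Fix $\epsilon\in W$ and $\alpha\in\mathcal A$. We claim that
$$y_i^*(\alpha^{(j)})=\sigma\ \Longrightarrow\ \ell^\epsilon_\alpha(x_{j,i,\sigma})=0,\qquad \sigma y_i^*(\alpha^{(j)})\le0\ \Longrightarrow\ \ell^\epsilon_\alpha(x_{j,i,\sigma})=1.\tag{2}$$
For the first implication, take the exact minimizer and move $z_d$ from $0$ to $\sqrt{2a}$. The gap is $a\le\epsilon$, and $g=0$.

For the second, suppose some $z\in\mathcal S_\epsilon$ has $g<1$. Then $\frac12z_d^2\ge a-\sqrt{2a}/K\ge a-w_k$. Gaps add over the blocks of the objective, so the block $z^{(j)}$ has gap at most $2w_k$. Lemma 5.4(a) gives $|y_i(z^{(j)})-y_i^*(\alpha^{(j)})|\le\frac12$. Also $|y_i(z^{(j)})-\sigma|<1/K\le\frac12$, so $\sigma y_i^*(\alpha^{(j)})>0$. This proves (2).

*Shattering.* For $s\in\{\pm1\}^{m\times k}$ with rows $s_j$, put $\alpha^s_j=\frac32-\tau_{s_j}$ for $j\le m$ and set all other weights to $1$. By Lemma 5.4(b) and (2),
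$$\ell^\epsilon_{\alpha^s}(x_{j,i,\sigma})=\mathbb I[\sigma\ne s_{ji}].$$
So the $mk$ instances $x_{j,i,+1}$ are shattered. Without truncation, the zero losses stay zero and the others are at least $1$. Taking $w=0$ gives the pseudo-dimension bound.

*Excess risk.* We use Assouad's argument with $\eta=\frac14\min\{1,\sqrt{mk/N}\}$. Under $\mathcal D_s$, draw $(j,i)$ uniformly and let $\sigma=s_{ji}$ with probability $(1+\eta)/2$. Given the output $\hat\alpha$, set $\hat s_{ji}=1$ if $y_i^*(\hat\alpha^{(j)})>0$, and $\hat s_{ji}=-1$ otherwise. Using (2) and comparing with $\alpha^s$,
$$\mathcal E(\hat\alpha,\epsilon)\ge\frac{\eta}{mk}\,\#\{(j,i):\hat s_{ji}\ne s_{ji}\}.$$
If $s$ and $s'$ differ in one entry, then
$$\mathrm{KL}(\mathcal D_s^N\,\|\,\mathcal D_{s'}^N)=\frac{N\eta}{mk}\log\frac{1+\eta}{1-\eta}\le\frac{4N\eta^2}{mk}\le\frac14.$$
By Pinsker's inequality, the total variation distance is below $\frac12$. Hence, for uniform $s$ and every $\epsilon\in W$, each entry of $\hat s$ is wrong with probability at least $\frac14$.

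Some $s$ therefore makes the expected fraction of wrong entries at least $\frac14$ on average over $\epsilon$. This expected fraction is at most $1$, so it is at least $\frac18$ with probability at least $\frac17$ over $\epsilon$. At those tolerances, $\mathbb E_S\,\mathcal E(\hat\alpha,\epsilon)\ge\eta/8\ge c\,r_N$. ∎

## 6 Data-driven Tuning via Empirical Risk Minimization

The guarantees of LNN are for ERM. We show that its behavior under approximate training changes between one hyperparameter and two.

### 6.1 One hyperparameter

**Theorem 6.1.** *Under Assumption 3.1, let $p=1$ and let $\epsilon$ be uniform on a window of width $w>0$. For every $\mathcal D$,*
$$\mathbb E_\epsilon\mathbb E_S\sup_{\alpha\in\mathcal A}|Z(\ell^\epsilon_\alpha)|\le C\sqrt{\log(3L/w)/N}.$$
*Consequently, ERM attains the rate of Theorem 4.1(b).*

*Proof sketch.* Lemma 4.2(i) converts variation in $\alpha$ into variation in $\epsilon$, which is at most $1$. The total variation of $\alpha\mapsto\ell^\epsilon_\alpha(x)$ therefore has mean $O(L/w)$, and this bounds the packing numbers. See Appendix C.1.

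### 6.2 Multiple hyperparameters

**Theorem 6.2** (ERM overfits at every tolerance). *For $\mathrm{FL}(p,d)$ with $p\ge2$, there is a distribution $\mathcal D$ with the following property. If $1\le N\le pd/30$, then with probability at least $1-2^{-N}$, simultaneously for all $\epsilon\in[0,1]$, every empirical risk minimizer $\hat\alpha$ has $\mathcal E(\hat\alpha,\epsilon)\ge\frac15$.*

On the same distribution, grid search needs only $O(p)$ instances to reach expected excess risk $0.01$ at $99\%$ of the tolerances in $[0,1]$, however large $d$ is.

*Proof sketch.* One weight controls how much tolerance a good model must spend outside the decoder. An auxiliary instance gives ERM a small reward for increasing this amount, so ERM leaves almost no tolerance for the decoder, whatever $\epsilon$ is. A still smaller reward then makes it set every unobserved bit incorrectly. See Appendix C.2.

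## 7 Conclusion and Future Works

For the weighted fused lasso, the worst-case complexity of tuning at any fixed tolerance is $\Theta(pd)$. Averaging over a window of width $w$ replaces $d$ by $\min\{d,\log(2/w)\}$, and no learner does better. With several hyperparameters, grid search obtains this improvement and exact ERM does not.

The results are statistical, since the grid has size exponential in $p$. The lower bounds on excess risk use ill-conditioned designs and a steep, truncated validation loss. The minimax rate for well-conditioned designs remains open. So does the rate for the iterate returned by a specific solver, in place of the best point of $\mathcal S_\epsilon$.

## Appendix A: Proofs for Section 4

*Proof of Theorem 4.1.* Let $G$ be the grid and put $\lambda=1+2\log(1/\kappa)$. Excess risks are at most $1$, so we may assume that $\kappa$ is below a universal constant, small enough that $\kappa\lambda\le\frac1{16}$. Then
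$$N\kappa^2=p\log(3L/w)\ge1,\qquad \log|G|\le p\log\frac{3L}{w\kappa^2}\le N\kappa^2\lambda.$$
Fix a tolerance with $M=M(\epsilon)\le1+1/(w\kappa)$, and drop $\epsilon$ from the notation. We first prove
$$\mathbb E_S\,\mathcal E(\hat\alpha)\le C\kappa+C\sqrt{p\log(3LM)/N}.\tag{3}$$

*Step 1: a good grid point.* Let $\rho=w\kappa^2$. Lemma 4.2(i) gives $\min_{\alpha\in G}R(\alpha,\epsilon)\le R^*(\epsilon-\rho)+\rho$. So some $\alpha^0\in G$ has $\mathcal E(\alpha^0)\le M\rho\le2\kappa$.

*Step 2: localization.* Let $T=\{\alpha\in G:\mathcal E(\alpha)\le\sqrt\kappa\}$. This set is deterministic and contains $\alpha^0$. Each point of $G\setminus T$ has risk at least $\sqrt\kappa/2$ above that of $\alpha^0$. Hoeffding's inequality and a union bound give
$$\Pr[\hat\alpha\notin T]\le|G|e^{-N\kappa/8}\le e^{-N\kappa/16}\le e^{-1/(16\kappa)}\le16\kappa.$$
Consequently,
$$\mathbb E_S\,\mathcal E(\hat\alpha)\le18\kappa+2\,\mathbb E_S\max_{\alpha\in T}|Z(\ell_\alpha)|.$$

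*Step 3: chaining.* Let $J$ be the least integer with $4^{-J}\le\sqrt\kappa$. Then $J\le\lambda$ and $\sqrt\kappa<4^{1-J}$. For $0\le j\le J$, partition $\mathcal A$ into at most $(3LM4^j)^p$ cubes of diameter at most $4^{-j}/M$. Choose one point of $T$ in each cube that meets $T$, and let $\pi_j\alpha$ be the chosen point in the cube of $\alpha\in T$. Write
$$\ell_\alpha=\ell_{\pi_0\alpha}+\sum_{j=1}^J(\ell_{\pi_j\alpha}-\ell_{\pi_{j-1}\alpha})+(\ell_\alpha-\ell_{\pi_J\alpha}).$$

The term of level $j\in\{0,\dots,J\}$ ranges over at most $\min\{(3LM4^j)^{2p},|G|^2\}$ functions. Their $L^1(\mathcal D)$ norms are at most $2\sqrt\kappa+10\cdot4^{-j}\le18\cdot4^{-j}$. This is trivial for $j=0$ and follows from Lemma 4.2(iii) otherwise. By the same lemma, the last term ranges over at most $|G|$ functions of norm at most $4\sqrt\kappa$.

Applying Lemma 2.1(a) to each term gives
$$\mathbb E_S\max_{\alpha\in T}|Z(\ell_\alpha)|\le C\sum_{j=0}^J2^{-j}\sqrt{\frac{p(\log(3LM)+j)}N}+C\kappa^{5/4}\sqrt\lambda+C(J+2)\kappa^2\lambda.$$
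The sum is at most $C\sqrt{p\log(3LM)/N}$, and the other two terms are at most $C\kappa$. This proves (3).

*Step 4: the tolerances.* By Lemma 4.2(ii), $M\le1+6/w$ outside a set of measure at most $w$. At these tolerances (3) applies and gives (a).

For (b), let $\epsilon$ be uniform on the window and put $Y=w(M(\epsilon)-1)$. Then $\Pr[Y>t]\le6/t$. The event $Y>1/\kappa$ contributes at most $6\kappa$ to the expected excess risk, and (3) applies on its complement. Since $M\le(1+Y)/w$,
$$\mathbb E_\epsilon\log(3LM)\le\log(3L/w)+\mathbb E\log(1+Y)\le\log(3L/w)+C.$$
Jensen's inequality completes the proof. ∎

## Appendix B: Proofs for Section 5

*Proof of Lemma 5.4.* Index coordinates by $0,\dots,k$, and put $\beta_i=4^{-i}$ and $u_i=324^{-i}$. Define a symmetric matrix $B$ by
$$B_{ii}=\tfrac12\beta_iu_i,\qquad B_{ij}=B_{ji}=\beta_iu_j\quad(i<j).$$
The rescaled matrix $(36^{i+j}B_{ij})$ has diagonal entries $\frac12$ and off-diagonal entries $9^{-|i-j|}$. Its off-diagonal row sums are below $\frac14$, so its eigenvalues are at least $\frac14$. Thus $B$ is positive definite and $(B^{-1})_{ii}\le4\cdot36^{2i}$.

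Set
$$z^\circ=\tfrac32Be_0+\tfrac12e_0,\qquad A_\circ=B^{-1/2},\qquad b_\circ=A_\circ z^\circ.$$
Then $\|b_\circ\|^2=\frac94B_{00}+\frac32+\frac14(B^{-1})_{00}\le\frac{29}8<4$. The relation $y=y(z)$ is equivalent to $z=z^\circ-By$. A point $z$ minimizes $F_\omega$ exactly when $|y_i|\le\omega_i$ for all $i$, with $y_i=\omega_i\operatorname{sign}z_i$ whenever $z_i\ne0$.

(a) Strong convexity makes the minimizer $z^*$ unique and continuous in $\omega$. Optimality of $z^*$ and convexity of the penalty give $F_\omega(z)-F_\omega(z^*)\ge\frac12\|A_\circ(z-z^*)\|^2$. By Cauchy–Schwarz,
$$|y_i(z)-y_i(z^*)|^2\le(B^{-1})_{ii}\,\|A_\circ(z-z^*)\|^2.$$
Together these give (a).

For (b) and (c), consider any $y$ with $|y_0|\le2$ and $|y_i|\le1$ for $i\ge1$, and let $z=z^\circ-By$. Then
$$z_0=\tfrac12+\tfrac12(\tfrac32-y_0)-\sum_{j\ge1}u_jy_j\ge\tfrac14-\tfrac1{323}>0.\tag{4}$$
If $y_0=\frac32-\tau$, then for $i\ge1$,
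$$\frac{z_i}{\beta_iu_i}=\frac{\tau-\sum_{1\le j<i}\beta_jy_j}{\beta_i}-\frac{y_i}2-\sum_{j>i}\frac{u_j}{u_i}y_j.\tag{5}$$
The last two terms together have absolute value at most $\frac12+\frac1{323}<\frac23$. If $\tau=\tau_s$ and $y_j=s_j$ for $1\le j<i$, the first term is within $\frac13$ of $s_i$.

(b) Take $y=(\frac32-\tau_s,s)$. By (4) and (5), $z_0>0$ and $\operatorname{sign}z_i=s_i$ for all $i\ge1$. These are the optimality conditions for $\omega(\tau_s)$.

(c) Take $y=y^*(\omega(\tau))$. By (4) and optimality, $y_0=\frac32-\tau$. Suppose inductively that $y_j=s_j$ for $1\le j<i$. If $s_i=-1$, then $y_i=s_i$ by hypothesis. If $s_i=1$, then $\tau\ge\tau_s$ makes the first term of (5) at least $\frac23$. Hence $z_i>0$ and $y_i=1$. ∎

## Appendix C: Proofs for Section 6

### C.1 One hyperparameter

*Proof of Theorem 6.1.* Split $[1,2]$ into $n$ equal closed intervals with left endpoints $a_1,\dots,a_n$, and let $\rho=2L/n$. By Lemma 4.2(i), the oscillation of $\alpha\mapsto\ell^\epsilon_\alpha(x)$ on the $i$-th interval is at most the $i$-th term of
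$$V_n(x,\epsilon)=\sum_{i=1}^n\big(\ell^{\epsilon-\rho}_{a_i}(x)-\ell^{\epsilon+\rho}_{a_i}(x)+2\rho\big).$$
A nonincreasing function $h:\mathbb R\to[0,1]$ satisfies $\int(h(\epsilon-\rho)-h(\epsilon+\rho))\,d\epsilon\le2\rho$. Hence $\mathbb E_\epsilon V_n\le4n\rho/w=8L/w$. By Fatou's lemma, $V=\liminf_nV_n$ satisfies the same bound.

Fix points $\alpha_1<\dots<\alpha_r$. For large $n$, each interval contains at most one of them. Inserting all interval endpoints into this list leaves at most two increments per interval. Therefore
$$\sum_{t<r}|\ell^\epsilon_{\alpha_{t+1}}(x)-\ell^\epsilon_{\alpha_t}(x)|\le2V(x,\epsilon).$$
Let $\bar V$ be the sample mean of $V$. Functions with values in $[0,1]$ that are $u$-separated in empirical $L^2$ are $u^2$-separated in empirical $L^1$. Thus $\mathcal P(u)\le1+2\bar V/u^2$. Lemma 2.1(b) and Jensen's inequality bound the expected supremum by
$$\frac C{\sqrt N}\int_0^1\sqrt{\log\Big(2+\frac{32L}{wu^2}\Big)}\,du\le C\sqrt{\frac{\log(3L/w)}N}.$$
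The excess risk of ERM is at most twice the supremum. ∎

### C.2 Multiple hyperparameters

*Proof of Theorem 6.2.* We may assume $pd\ge30$. Let $m=\lfloor p/2\rfloor$, $q=m+1\le p$ and $k=d-2-m$. Then $m\ge p/3$ and $k\ge d/5$, so $N\le mk/2$. The coordinate $z_q$ lies in none of the blocks $z^{(j)}$. The construction depends on a small number $\nu\in(0,1)$, chosen below.

*The decoding instances.* For $(j,i)\in[m]\times[k]$, the instance $x_{j,i}$ has least-squares term
$$\tfrac12\|A_\circ z^{(j)}-b_\circ\|^2+\tfrac14(z_q-4)^2,$$
plus $\frac12z_l^2$ for every other coordinate. Thus $\|b\|^2\le12$. Its validation objective is
$$g=\min\big\{1,\ \nu^{-4}(y_i(z^{(j)})+1)^2+\nu^{-4}z_q^2\big\}.$$
The gap in coordinate $q$ is at least $(2-\alpha_q-z_q/2)^2$, with equality when $z_q\ge0$.

*The auxiliary instance.* Let $v\in\mathbb R^p$ have $v_l=\nu$ for $l\le m$ and $v_l=1$ otherwise, and put $\zeta=1/(pd)$. The instance $x_\star$ has least-squares term and validation objective
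$$\frac1{2p}\sum_{l\le p}(2pz_l-1)^2+\frac12\sum_{l>p}z_l^2,\qquad g=\min\Big\{1,\ \zeta\Big(1-\sum_{l\le p}v_lz_l\Big)^2\Big\}.$$
Here $\|b\|=1$, and the minimizer has $z_l^*=(2-\alpha_l)/(4p)\ge0$ for $l\le p$. The gap is at least $2p\sum_{l\le p}(z_l-z_l^*)^2$, with equality when these coordinates are nonnegative and the others vanish. Hence
$$\max_{z\in\mathcal S_\epsilon}\sum_{l\le p}v_lz_l=\sum_{l\le p}\frac{v_l(2-\alpha_l)}{4p}+\|v\|_2\sqrt{\frac{\epsilon}{2p}}\le\frac14+\frac1{\sqrt2}<1.$$
So $\ell^\epsilon_\alpha(x_\star)$ is at most $\zeta$, and is a strictly increasing function of $\langle v,\alpha\rangle$.

Let $\mathcal D$ give mass $\frac12$ to $x_\star$ and spread the rest uniformly over the $x_{j,i}$.

*A comparison point.* Fix $P\subseteq[m]\times[k]$. Let $\bar\tau_j$ be the largest $\tau\in[-\frac12,\frac12]$ such that $y_i^*(\omega(\tau))=-1$ for all $i$ with $(j,i)\in P$. By Lemma 5.4(a) and (b), it exists and is at least $\tau_s$, where $s_i=-1$ exactly when $(j,i)\in P$. Lemma 5.4(c) then gives
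$$y_i^*(\omega(\bar\tau_j))=+1\qquad\text{for all }(j,i)\notin P.\tag{6}$$
Define $\bar\alpha=\bar\alpha(P,\epsilon)\in\mathcal A$ by
$$\bar\alpha_j=\tfrac32-\bar\tau_j\ \ (j\le m),\qquad \bar\alpha_q=2-\sqrt\epsilon,\qquad \bar\alpha_l=1\ \ (l>q).$$
Then $\ell^\epsilon_{\bar\alpha}(x_{j,i})=0$ for $(j,i)\in P$. Indeed, setting $z_q=0$ in the exact minimizer gives gap $\epsilon$ and $g=0$. Taking $P=[m]\times[k]$ shows that $R^*(\epsilon)\le\zeta/2\le\frac1{60}$.

**Claim.** *There is $\nu\in(0,1)$ such that the following holds for all $\epsilon\in[0,1]$, all $P$ and all $\alpha\in\mathcal A$. If $\langle v,\alpha\rangle\le\langle v,\bar\alpha(P,\epsilon)\rangle$ and $\ell^\epsilon_\alpha(x_{j,i})<1$ for all $(j,i)\in P$, then $\ell^\epsilon_\alpha(x_{j,i})=1$ for all $(j,i)\notin P$.*

Suppose not. Then there are counterexamples $(\epsilon,\alpha)$ along a sequence $\nu\to0$. Passing to a subsequence, we may assume that $P$ and the offending pair $(j_0,i_0)\notin P$ are fixed, and that $\alpha_j\to\frac32-\tau_j$ for each $j\le m$. Let $P'=P\cup\{(j_0,i_0)\}$.

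For each $(j,i)\in P'$, the loss is below $1$. So there is a point $z$ with $|z_q|<\nu^2$, $|y_i(z^{(j)})+1|<\nu^2$, and
$$(2-\alpha_q-z_q/2)^2+\big(F_{\alpha^{(j)}}(z^{(j)})-\min F_{\alpha^{(j)}}\big)\le\epsilon.\tag{7}$$
Since $P'$ is nonempty, this gives $\alpha_q\ge\bar\alpha_q-\nu^2$. The hypothesis on $\langle v,\alpha\rangle$ reads
$$\nu\sum_{j\le m}(\alpha_j-\bar\alpha_j)+(\alpha_q-\bar\alpha_q)+\sum_{q<l\le p}(\alpha_l-1)\le0.$$
The three terms are at least $-\nu m$, $-\nu^2$ and $0$, respectively. It follows that
$$\alpha_q-\bar\alpha_q\to0,\qquad \alpha_l\to1\ \ (l>q),\qquad \sum_{j\le m}(\alpha_j-\bar\alpha_j)\le\nu.\tag{8}$$
The first term of (7) is therefore $\epsilon+o(1)$, so the second tends to zero. By Lemma 5.4(a), $y_i^*(\omega(\tau_j))=-1$ for all $(j,i)\in P'$.

Maximality of $\bar\tau_j$ now gives $\tau_j\le\bar\tau_j$ for every $j$, while (8) gives $\sum_j\tau_j\ge\sum_j\bar\tau_j$. Hence $\tau_j=\bar\tau_j$ for all $j$. This contradicts (6) at $(j_0,i_0)$ and proves the claim.

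*Conclusion.* Fix $\nu$ as in the claim. With probability $1-2^{-N}$, the sample contains $x_\star$, say $n_\star\ge1$ times. Let $P$ index the decoding instances in the sample. For any $\epsilon\in[0,1]$ and any empirical minimizer $\hat\alpha$, comparison with $\bar\alpha(P,\epsilon)$ gives
$$\sum_{x\in S}\ell^\epsilon_{\hat\alpha}(x)\le n_\star\,\ell^\epsilon_{\bar\alpha}(x_\star)\le N\zeta<1.$$
Losses are nonnegative, so every sampled loss is below $1$ and $\ell^\epsilon_{\hat\alpha}(x_\star)\le\ell^\epsilon_{\bar\alpha}(x_\star)$. The latter means that $\langle v,\hat\alpha\rangle\le\langle v,\bar\alpha\rangle$.

By the claim, $\hat\alpha$ has loss $1$ on every unsampled decoding instance. These have total mass at least $\frac14$, because $|P|\le N\le mk/2$. Thus $\mathcal E(\hat\alpha,\epsilon)\ge\frac14-\frac1{60}>\frac15$. ∎
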